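# WORST-CASE RATE OF THE MODIFIED DAI-YUAN SCHEME ON PARTIAL WAVELET SYSTEMS: HAAR VERSUS ALL OTHER FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By estimating the Hoffman constants of partial wavelet matrices, we determine how far the convergence theorem for the modified Dai-Yuan scheme of Waziri et al. can be strengthened on its own compressed sensing model. We treat periodic orthogonal wavelet transforms with finite filters on $n$ pixels. We count the asymptotic number of iterations per digit of accuracy, for the worst data and starting point. For the Haar filter, the largest count over all row sets has order exactly $n^2$, for both signals and images. For every filter with more than two nonzero taps it is at least $e^{cn}$ for signals and $e^{c\sqrt n}$ for images, and it is at most $e^{O(n)}$ if the taps are algebraic. For these filters the count is also superpolynomial with high probability when each nonconstant row is deleted with a probability of order $1/\log^2 n$. The lower bounds hold for all values of the line search parameters. The upper bounds require a small initial steplength or one extra line search test.

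*2020 Mathematics Subject Classification.* Primary: 65K05, 90C25; Secondary: 65T60, 15A12.

*Key words and phrases.* Monotone equations, Projection method, Lower bound, Hoffman constant, Wavelet transform, Compressed sensing.

## 1. Introduction.

This article concerns the constrained monotone system

$$F(\chi):=\min\{\chi,\;C^T(C\chi-q)+\phi\mathbf 1\}=0,\qquad \chi\in\Omega=\mathbf R^{2n}_+, \tag{1}$$

where $C=[A,-A]$, $A\in\mathbf R^{m\times n}$, $q\in\mathbf R^m$, $\phi>0$, and $\mathbf 1$ is a vector of ones. Writing $\chi=(u,v)$ and $x=u-v$ turns the solutions of (1) into those of

$$\min_x\ \tfrac12\|Ax-q\|^2+\phi\|x\|_1. \tag{2}$$

The splitting of $x$ was used by Figueiredo et al. [6], and the equation (1) was proposed by Xiao et al. [16].

Many conjugate gradient (CG) schemes for (1) rest on the hyperplane projection of Solodov and Svaiter [13]. Xiao and Zhu [17] applied such a scheme to compressed sensing. Starting from the Dai-Yuan parameter [3], and drawing on Xue et al. [18] and Yuan et al. [19], Waziri et al. [15] obtained the modified descent Dai-Yuan method (MDDYM). Their convergence theorem asserts that $\liminf\|F(\chi_k)\|=0$ and gives no rate. In their image restoration experiments, $A$ consists of randomly chosen rows of a discrete wavelet transform (DWT) matrix. The wavelet is not specified.

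Linear rates are known for related schemes, but their constants are implicit. Liu and Feng [9] obtained one for a Dai-Yuan projection method by assuming a local error bound. Luo and Tseng [10] developed such bounds for a class of problems that includes the quadratic program behind (1). Tao et al. [14] expressed the local rate of soft thresholding for (2) through an eigenvalue that depends on the active set, and Bolte et al. [2] gave a global rate in terms of a Hoffman constant [8]. Peña et al. [11] related Hoffman constants to the inverses of square submatrices. For the Fourier matrix, Barnett [1] proved explicit exponential lower bounds on the condition numbers of contiguous submatrices. We know of no corresponding worst-case estimates for wavelet matrices.

Our aim is to supply these estimates, and with them the rate of MDDYM on the model of [15]. Let $\kappa(A)$ be the asymptotic number of iterations that reduce the error by a factor $e$, for the worst $q$ and $\chi_0$; see (8). For periodic orthogonal transforms with finite filters, and for large $n$, we prove the following.

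1. For the Haar filter, $\kappa(A)=O(n^2)$ for every set of rows, and this order is attained. The reason is that every nonzero singular value of every submatrix of the Haar matrix is at least $1/n$ (Theorem 4.2).
2. Let the filter have more than two nonzero taps, and let $c'\log n\le m\le n/2$. Then some set of $m$ rows gives $\kappa(A)\ge e^{cm}$ for signals and $\kappa(A)\ge e^{c\sqrt m}$ for images. If the taps are algebraic, as for the Daubechies filters, then always $\kappa(A)\le e^{O(n)}$ (Theorem 4.4).
3. Let the constant row be kept and the other rows be sampled independently. For signals at sampling rate $1/2$, with high probability, $\kappa(A)=n^{2-o(1)}$ for Haar and $\kappa(A)\ge n^{2.69}$ for the four-tap Daubechies filter. At a suitable rate tending to one, $\kappa(A)$ is superpolynomial with high probability for every filter with more than two nonzero taps (Theorem 5.3).

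The upper bounds on $\kappa(A)$ require the line search test (9), which holds automatically when the initial steplength is small. The lower bounds do not require it. They use a constructed starting point, not the point $A^Tq$ used in the experiments of [15].

Section two recalls the scheme and defines two condition measures. Section three bounds $\kappa(A)$ by these measures, along the lines of the error bound literature. The main contributions are the estimates for wavelet matrices in section four and for random rows in section five. Section six concludes.

## 2. Preliminaries and the MDDYM Method.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\delta_i$ is a coordinate vector, and $A_S$ is the submatrix of $A$ with column set $S$. We put $F_k=F(\chi_k)$, $s_{k-1}=\chi_k-\chi_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$. Two assumptions are in force throughout.

(i). $AA^T=I$, $1\le m<n$ and $\phi>0$.

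(ii). The parameters $\beta,\rho,\theta\in(0,1)$, $\eta,\bar m>0$ and $\mu>\frac14$ are fixed.

The value $\mu=\frac14$ is admitted in [15]. We exclude it because the descent constant then vanishes.

Let $G(\chi)=C^T(C\chi-q)+\phi\mathbf 1$ and $T(\chi)=(\chi-G(\chi))_+$, so that $F(\chi)=\chi-T(\chi)$. Since $CC^T=2I$, the matrix $I-C^TC$ is orthogonal and $T$ is nonexpansive. Hence $F$ is monotone and $2$-Lipschitz on $\mathbf R^{2n}$.

The zero set $X$ of $F$ is the nonempty set of minimizers of $\frac12\|C\chi-q\|^2+\phi\mathbf 1^T\chi$ over $\Omega$. By strict convexity in $C\chi$, the vectors $C\bar\chi$ and $\xi=G(\bar\chi)\ge0$ are the same for all $\bar\chi\in X$. Therefore

$$X=\{\chi\ge0:\ C\chi=C\bar\chi,\ \xi^T\chi=0\}. \tag{3}$$

We write $\operatorname{dist}(\chi)$ for the distance from $\chi$ to $X$.

The directions of [15] are $d_0=-F_0$ and

$$d_k=-F_k+\frac{\|F_k\|^2}{\Phi_k}\Big(1-\mu\frac{F_k^Ts_{k-1}}{\Phi_k}\Big)_+s_{k-1}, \tag{4}$$

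where

$$\Phi_k=\max\Big\{\theta\|F_k\|\|s_{k-1}\|,\ \ s_{k-1}^Ty_{k-1}+\bar m\|F_k\|\|s_{k-1}\|,\ \ \frac{\mu\|F_k\|^2}{F_k^Ty_{k-1}}\Big\}.$$

The last entry is dropped if its denominator is zero.

**Algorithm 1** (MDDYM [15], with zero tolerance)

**Step 0:** Take $\chi_0\in\Omega$ and $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise compute $d_k$.

**Step 2:** Put $z_k=\chi_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $\beta,\beta\rho,\beta\rho^2,\dots$ such that

$$-F(z_k)^Td_k\ge\eta\alpha_k\|F(z_k)\|\|d_k\|^2. \tag{5}$$

**Step 3:** If $F(z_k)=0$, put $\chi_{k+1}=z_k$ and stop. Otherwise put

$$\chi_{k+1}=(\chi_k-\bar\mu_kF(z_k))_+,\qquad \bar\mu_k=\frac{F(z_k)^T(\chi_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 4:** Increase $k$ by one and return to Step 1.

The symbol $F$ is missing from the numerator of $\bar\mu_k$ in the algorithm printed in [15]. We follow equation (11) of that paper.

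The next lemma contains the estimates behind Lemmas 3.1 and 3.5 of [15].

**Lemma 2.1.** *With $\psi=1-\frac1{4\mu}$ and $\Gamma=1+\frac1\theta+\frac\mu{\theta^2}$,*

$$F_k^Td_k\le-\psi\|F_k\|^2,\qquad\|d_k\|\le\Gamma\|F_k\|. \tag{6}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, let $t=F_k^Ts_{k-1}/\Phi_k$. The first bound follows from $t(1-\mu t)_+\le1/(4\mu)$. The second follows from $|t|\le\|F_k\|\|s_{k-1}\|/\Phi_k\le1/\theta$. □

By (6) and continuity, the line search terminates. Since $(\cdot)_+$ is nonexpansive, every $\bar\chi\in X$ satisfies the usual inequality [13]

$$\|\chi_{k+1}-\bar\chi\|^2\le\|\chi_k-\bar\chi\|^2-2\bar\mu_kF(z_k)^T(z_k-\bar\chi)-\bar\mu_k^2\|F(z_k)\|^2. \tag{7}$$

Here $\bar\mu_k>0$ and $F(z_k)^T(z_k-\bar\chi)\ge0$. Thus $s_k\ne0$ and the next direction is well defined.

Let $k_\epsilon$ be the first index with $\operatorname{dist}(\chi_k)\le\epsilon$. The quantity we study is

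$$\kappa(A)=\sup_{q\in\mathbf R^m,\ \chi_0\in\Omega}\ \limsup_{\epsilon\to0}\frac{k_\epsilon}{\ln(1/\epsilon)}. \tag{8}$$

All our bounds on it are independent of $\phi$.

Next, we define the two condition measures. Let $\sigma(A)\in(0,1]$ be the least nonzero singular value among all the matrices $A_S$. It is attained at a nonsingular $m\times m$ submatrix. Indeed, passing from $S$ to a maximal independent subset, and then extending that subset to a basis, cannot increase the least nonzero singular value.

Let $\mathcal R$ be the row space of $A$, and let $Q=I-A^TA$. We call a nonzero vector $\nu\ge0$ a *witness* if no nonzero vector of $\mathcal R$ is supported in $\operatorname{supp}\nu$. Put

$$\tau(A)=\min\{\|Q\nu\|/\|\nu\|:\ \nu\text{ is a witness}\}.$$

The unit witnesses form a nonempty compact set disjoint from $\mathcal R$, so the minimum exists and is positive. In the terminology of [11], $1/\sigma(A)$ is the chi constant of $A^T$, and $1/\tau(A)$ is the Hoffman constant of an orthonormal basis of $\ker A$.

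## 3. Modified DY Method and Rate of Convergence.

In this section we write $\sigma=\sigma(A)$ and $\tau=\tau(A)$. We begin with a local growth estimate. Its last step is the classical multiplier argument for Hoffman bounds [7, 8].

**Lemma 3.1.** *If $z\in\mathbf R^{2n}$ is sufficiently close to $X$, then*

$$F(z)^T(z-\bar\chi)\ge\tfrac17\sigma^2\operatorname{dist}(z)^2\qquad\text{for all }\bar\chi\in X.$$

*Proof.* Put $f=F(z)$, $y=T(z)$ and $a=C(y-\bar\chi)$. The projection defining $y$ gives $(f-G(z))^T(y-\bar\chi)\ge0$, and optimality gives $G(\bar\chi)^T(y-\bar\chi)\ge0$. Add these, and use $z=y+f$ and $\|C\|=\sqrt2$. This yields

$$f^T(z-\bar\chi)\ge\|f\|^2+\|a\|^2+a^TCf\ge(1-2^{-1/2})(\|f\|^2+\|a\|^2).$$

It suffices to prove $\operatorname{dist}(y)\le\|a\|/\sigma$. Indeed, then $\operatorname{dist}(z)^2\le2(\|f\|^2+\|a\|^2)/\sigma^2$, and $(1-2^{-1/2})/2>1/7$.

If $\hat\chi$ is the solution nearest to $z$, then $y=(\hat\chi-\xi+(I-C^TC)(z-\hat\chi))_+$. Suppose $\operatorname{dist}(z)$ is smaller than every positive entry of $\xi$. Then $y_i=0$ whenever $\xi_i>0$. Discard these coordinates and let $B$ be the remaining part of $C$. If $B$ is empty or zero, then $y\in X$ by (3).

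Otherwise, let $\bar y$ be the projection of $y$ onto $X$. By (3), there is a multiplier $\lambda\in\operatorname{range}B$ with $B^T\lambda\ge y-\bar y$ and with equality on $\operatorname{supp}\bar y$. These multipliers form a polyhedron without lines, so we may take $\lambda$ to be a vertex. The columns at which equality holds then span $\operatorname{range}B$. Up to signs and repetitions they are columns of $A$, so $\sigma\|\lambda\|\le\|y-\bar y\|$. Since $y\ge0$,

$$\|y-\bar y\|^2\le\lambda^TB(y-\bar y)=\lambda^Ta\le\|y-\bar y\|\,\|a\|/\sigma.\qquad\square$$

For the upper bound, Step 2 must accept a step only if it satisfies (5) and also

$$-F(z_k)^Td_k\ge\tfrac\psi2\|F_k\|^2. \tag{9}$$

By (6) and Lipschitz continuity, (9) holds for every steplength not exceeding $\psi/(4\Gamma^2)$. For $\beta\le\psi/(4\Gamma^2)$, the test therefore leaves Algorithm 1 unchanged.

**Theorem 3.2.** *Let the line search include (9), and put $\alpha_*=\min\{\beta,\rho\psi/(4\Gamma^2)\}$. For every $q$ and $\chi_0\in\Omega$, either the algorithm stops at a solution, or for all large $k$*

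$$\operatorname{dist}(\chi_{k+1})^2\le\Big(1-\frac{\alpha_*\psi\sigma^2}{126\,\Gamma^2}\Big)\operatorname{dist}(\chi_k)^2.$$

*In particular, $\kappa(A)\le252\,\Gamma^2/(\alpha_*\psi\sigma^2)$.*

*Proof.* At every trial point, the residual has norm at most $3\Gamma\|F_k\|$. So (9) implies (5) for steplengths up to $\psi/(6\eta\Gamma^3\|F_k\|)$. It follows that

$$\alpha_k\ge\min\Big\{\alpha_*,\frac{\rho\psi}{6\eta\Gamma^3\|F_k\|}\Big\}.$$

From (9) we also obtain

$$\bar\mu_k\ge\frac{\alpha_k\psi}{18\Gamma^2},\qquad \bar\mu_k\|F(z_k)\|\ge\frac{\alpha_k\psi\|F_k\|}{6\Gamma}\ge\frac{\psi\|\chi_k-z_k\|}{6\Gamma^2}.$$

By (7) the iterates are bounded, so $\inf\alpha_k>0$. Summing (7) now gives $F_k\to0$. Hence $\operatorname{dist}(\chi_k)$ and $\operatorname{dist}(z_k)$ tend to zero, and eventually $\alpha_k\ge\alpha_*$.

In (7), take $\bar\chi$ nearest to $\chi_k$ and apply Lemma 3.1 to $z_k$. For large $k$ this gives

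$$\operatorname{dist}(\chi_k)^2-\operatorname{dist}(\chi_{k+1})^2\ge\frac{\alpha_*\psi\sigma^2}{63\Gamma^2}\operatorname{dist}(z_k)^2+\frac{\psi^2}{36\Gamma^4}\|\chi_k-z_k\|^2.$$

The first coefficient is the smaller one. The claim follows from $\operatorname{dist}(\chi_k)^2\le2\operatorname{dist}(z_k)^2+2\|\chi_k-z_k\|^2$. □

An ill-conditioned submatrix alone does not give a lower bound, because its columns need not form an active set of (2). The nonnegativity of a witness removes this difficulty.

**Theorem 3.3.** *Suppose $\mathbf 1\in\mathcal R$ and $\Gamma\tau^2\le\frac12$. Put $t_0=\min\{1,2\phi/\tau\}$. For every $q$ in a nonempty open set there is $\chi_0\in\Omega$ with $\operatorname{dist}(\chi_0)=t_0$ such that, with or without (9),*

$$\operatorname{dist}(\chi_k)\ge(1-\Gamma\tau^2)^kt_0,\qquad\|F_k\|=\tau^2\operatorname{dist}(\chi_k)\qquad(k\ge0).$$

*In particular, $\kappa(A)\ge1/(2\Gamma\tau^2)$.*

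*Proof.* Let $\nu$ be a unit witness attaining $\tau$. Let $Z$ be its support and $S$ the complement of $Z$. Stationarity of the Rayleigh quotient gives $Q\nu=\tau^2\nu$ on $Z$. Therefore

$$\hat x=\frac{\tau^2\nu-Q\nu}{\tau\sqrt{1-\tau^2}}$$

is a unit vector that vanishes on $Z$. Moreover,

$$A^TA\hat x=\tau^2\hat x+\tau\sqrt{1-\tau^2}\,\nu,\qquad\|A^TA\hat x\|=\tau. \tag{10}$$

Take any $\bar x$ that vanishes on $Z$ and exceeds $1$ on $S$, and put $q=A(\bar x+\phi\mathbf 1)$. Since $\nu$ is a witness, $A_S$ has full row rank. So these vectors $q$ fill an open set.

Let $\chi(t)=(\bar x+t\hat x,0)\in\Omega$ for $0\le t\le t_0$. Because $A^TA\mathbf 1=\mathbf 1$,

$$G(\chi(t))=(tA^TA\hat x,\ 2\phi\mathbf 1-tA^TA\hat x).$$

By (10), the second block is nonnegative and the first block is nonnegative on $Z$. On $S$, the first block equals $t\tau^2\hat x$, which is smaller than $\bar x+t\hat x$. Hence

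$$F(\chi(t))=t\tau^2(\hat x,0). \tag{11}$$

Setting $t=0$ and using (3), we find $X=\{(y,0):y\ge0,\ Ay=A\bar x\}$. For such $y$, multiplying (10) by $y-\bar x$ gives $\hat x^T(y-\bar x)\le0$. Thus $\operatorname{dist}(\chi(t))=t$.

Start at $\chi_0=\chi(t_0)$, and suppose that all iterates up to $\chi_k=\chi(t_k)$ lie on this segment. By (4) and (11), $d_k$ is parallel to $(\hat x,0)$. By (6) and $0<\alpha_k\le1$, we have $z_k=\chi(t')$ with $(1-\Gamma\tau^2)t_k\le t'<t_k$. The vector $F(z_k)$ is nonzero and parallel to $\chi_k-z_k$, so Step 3 returns $\chi_{k+1}=z_k$. This completes the induction. The bound on $\kappa(A)$ follows from $-\ln(1-t)\le2t$ on $[0,\frac12]$. □

**Remark 3.4.** The proof applies to every direction that satisfies (6) and is a linear combination of the residuals and displacements generated so far. Within that class, no change of the CG parameter avoids the lower bound.

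## 4. Partial Wavelet Matrices.

### 4.1. Description of the transform.

A *filter* is a real vector $h=(h_0,\dots,h_{L-1})$ such that

$$h_0h_{L-1}\ne0,\qquad\sum_kh_kh_{k+2l}=\begin{cases}1,&l=0,\\0,&l\ne0,\end{cases}\qquad\sum_kh_k=\sqrt2.$$

Put $g_k=(-1)^kh_{L-1-k}$. Identify sequences with their generating polynomials, and define

$$\varphi_j(z)=\prod_{t=0}^{j-1}h(z^{2^t}),\qquad w_j(z)=g(z^{2^{j-1}})\varphi_{j-1}(z).$$

Both have degree $(L-1)(2^j-1)$. A *translate* of either sequence means a shift by a multiple of $2^j$.

Let $N=2^J$. The DWT matrix $W$ has the constant row $n^{-1/2}\mathbf 1^T$ and rows of levels $j=1,\dots,J$.

- For *signals*, $n=N$. The rows of level $j$ are the translates of $w_j$, wrapped modulo $N$.
- For *images*, $n=N^2$. The rows of level $j$ are the products $w_j\otimes w_j$, $w_j\otimes\varphi_j$ and $\varphi_j\otimes w_j$, with each factor translated and wrapped.

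We use these standard facts [4].

- $W$ is orthogonal and $L$ is even.
- The even-indexed taps of $h$ sum to $2^{-1/2}$, and so do the odd-indexed taps. Hence $g$ sums to zero, and $\varphi_j$ sums to $2^{-j/2}$ over each residue class modulo $2^j$.
- The translates of $w_j$ are orthonormal in $\ell^2(\mathbf Z)$. So are those of $\varphi_j$, and their span contains all translates of $w_{j'}$ for $j'>j$.
- For signals, the wrapped translates of $\varphi_j$ are an orthonormal basis of the span of the constant row and the rows of level greater than $j$.

A *partial DWT matrix* $A$ keeps some rows of $W$ and omits the rest. Then $\mathcal R$ is the orthogonal complement of the omitted rows, and

$$\|Q\nu\|^2=\sum_{w\text{ omitted}}(w^T\nu)^2.$$

We say that $h$ is of *Haar type* if it has only two nonzero taps. Both then equal $2^{-1/2}$, and $W$ is the Haar matrix up to permutations of rows and columns.

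### 4.2. The Haar filter.

Let $b=2$ for signals and $b=4$ for images. The dyadic blocks of pixels form a $b$-ary tree. Each block $\Delta$ that is not a single pixel carries $b-1$ rows of $W$. These rows vanish outside $\Delta$ and are constant on its children. Their sign patterns are the nonconstant rows of the $b\times b$ Sylvester-Hadamard matrix.

A nonzero vector $x$ of a subspace $U$ is *elementary* if every vector of $U$ supported in $\operatorname{supp}x$ is a multiple of $x$. The use of elementary vectors to bound the chi constant comes from the theory of circuit imbalances [5].

**Lemma 4.1.** *Let $U$ be spanned by some rows of the Haar matrix, and let $x$ be elementary in $U$. Then $\|x\|_1\le n|x_i|$ for every $i\in\operatorname{supp}x$.*

*Proof.* For a vector $y$, let $y(\Delta)$ be its sum over $\Delta$, and let $y[\Delta]\in\mathbf R^b$ list its sums over the children of $\Delta$. Let $U_\Delta\subset\mathbf R^b$ be spanned by $\mathbf 1$ and the sign patterns of those rows at $\Delta$ that lie in $U$. Then $y\in U$ exactly when $y[\Delta]\in U_\Delta$ for all $\Delta$ and, if the constant row is not in $U$, the total sum of $y$ is zero.

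We may assume that $x$ has at least two nonzero entries. Let $\Delta_0$ be the smallest block containing its support. If a block $\Delta\subsetneq\Delta_0$ meets the support, then $x(\Delta)\ne0$. Otherwise the restriction of $x$ to $\Delta$ would lie in $U$ and have smaller support.

Now let $\Delta\subseteq\Delta_0$ meet the support and have children, so that $x[\Delta]\ne0$. Let $v\in U_\Delta$ have zero sum and be supported in $\operatorname{supp}x[\Delta]$. Rescale $x$ on each child of $\Delta$, and set it to zero outside $\Delta$, to obtain a vector $y$ with $y[\Delta]=v$. Then $y\in U$. So $y$ is a multiple of $x$, and $v$ is a multiple of $x[\Delta]$. There are two cases.

1. If $x(\Delta)=0$, this says that $x[\Delta]$ is elementary in $U_\Delta\cap\mathbf 1^\perp$.
2. If $x(\Delta)\ne0$, then $x[\Delta]$ is elementary in $U_\Delta$, since any vector can be given zero sum by subtracting a multiple of $x[\Delta]$.

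In both cases $x[\Delta]$ is elementary in a span of Hadamard rows. Up to a scalar, such a vector is a Hadamard row (one row), a coordinate vector (all rows), or $\delta_k\pm\delta_l$ (two or three rows out of four). So the nonzero entries of $x[\Delta]$ have equal modulus, and they are equal if $x(\Delta)\ne0$.

Let $\Delta$ be the child of $\Delta_0$ containing $i$. Inside $\Delta$, each nonzero sum is split equally among at most $b$ children. Thus $x$ has one sign on $\Delta$, and $|x(\Delta)|\le|\Delta|\,|x_i|$. On every other child of $\Delta_0$ that meets the support, $x$ also has one sign and a sum of the same modulus. Hence $\|x\|_1\le b|x(\Delta)|\le n|x_i|$. □

**Theorem 4.2.** *Let $h$ be of Haar type, for signals or images.*

*(a) Every partial DWT matrix satisfies $\sigma(A)\ge1/n$.*

*(b) If $bJ\le m\le n/b$, some partial DWT matrix with $m$ rows, including the constant row, satisfies $\tau(A)\le b/n$.*

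*Consequently, if the line search includes (9), then $\max_A\kappa(A)=\Theta(n^2)$.*

*Proof.* (a) Let $A_S$ be a nonsingular $m\times m$ submatrix, and put $Y=A_S^{-1}A$. Each row of $Y$ is elementary in $\mathcal R$ and has an entry equal to $1$. For $k\notin S$, the vector $\delta_k-\sum_{i\in S}Y_{ik}\delta_i$ is elementary in $\ker A$. The remaining columns of $Y$ are coordinate vectors.

Both $\mathcal R$ and $\ker A$ are spanned by Haar rows. By Lemma 4.1, all absolute row and column sums of $Y$ are at most $n$, so $\|Y\|\le n$. Finally, $\|A_S^{-1}\|=\|Y\|$ because $AA^T=I$.

(b) Fix a child $\Delta$ of the root, a pixel $i\in\Delta$ and a pixel $i'\notin\Delta$. Keep the constant row and the $(b-1)(J-1)$ rows carried by the blocks in $\Delta$ that contain $i$. Add further rows supported in $\Delta$ until there are $m$ in all.

Let $\nu^0$ equal $n/b$ at $i$, zero elsewhere in $\Delta$, and $1$ outside $\Delta$. It is orthogonal to all omitted rows. Every vector of $\mathcal R$ is constant outside $\Delta$ and has that constant as its mean on $\Delta$. Hence $\nu=\nu^0-\delta_{i'}$ is a witness, with $\|Q\nu\|\le1$ and $\|\nu\|\ge n/b$.

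The last assertion follows from Theorems 3.2 and 3.3. □

### 4.3. All other filters.

Truncated geometric vectors are a standard way of showing that triangular Toeplitz matrices are ill-conditioned [12]. Here the vector must also be nonnegative. The next lemma shows that orthogonality always supplies the positive root that this requires.

**Lemma 4.3.** *Let $h$ not be of Haar type. There is $r\in(0,1)$, depending only on $h$, with the following property. For each $K\ge1$ there are translates $\gamma_0,\dots,\gamma_{K-1}$ of $w_1=g$, supported in an interval $E$ of $2K+L-2$ pixels, and pixels $i_0,\dots,i_{K-1}\in E$, such that the matrix $(\gamma_a(i_l))$ is nonsingular and*

$$\nu^0=\sum_{l<K}r^l\delta_{i_l}\qquad\text{satisfies}\qquad\sum_{a<K}(\gamma_a^T\nu^0)^2\le\epsilon_K^2:=\frac{r^{2K}}{1-r^2}. \tag{12}$$

*Proof.* In each parity class of taps of $g$, consider the distance between the first and last nonzero taps. Let $2D$ be the larger of the two distances. Then $D\ge1$, since there are more than two nonzero taps.

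In the identity $\sum_kg_kg_{k+2D}=0$, each class attaining the distance $2D$ contributes the product of its first and last nonzero taps, and all other terms vanish. One of these products is therefore negative.

List that class, from its first to its last nonzero tap, as $\pi_0,\dots,\pi_D$, and put $\pi(z)=\sum_l\pi_lz^l$. Since $\pi_0\pi_D<0$, this polynomial has a positive root $r$. Since $|\pi(1)|=2^{-1/2}$, we have $r\ne1$. Reversing the list if necessary, we obtain $r<1$ and $\pi_l=g_{k_0+2\varsigma l}$ for some $k_0$ and some $\varsigma\in\{1,-1\}$.

Put $\gamma_a(i)=g_{i-2\varsigma a}$ and $i_l=k_0+2\varsigma l$. Then $\gamma_a(i_l)=\pi_{l-a}$, so the matrix is triangular with diagonal $\pi_0\ne0$. For $a\ge0$, the inner product of $\gamma_a$ with the infinite vector $\sum_{l\ge0}r^l\delta_{i_l}$ is $r^a\pi(r)=0$. Bessel's inequality, applied to the tail $l\ge K$, gives (12). □

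We also need a count. For signals, the number of rows of level $j$ that do not vanish identically on an interval $E$ is at most

$$2^{-j}|E|+L. \tag{13}$$

The same bound holds for the translates of $\varphi_j$.

**Theorem 4.4.** *Let $h$ not be of Haar type. There are constants $c_1,c_2,c_3>0$, depending only on $h$, such that the following hold for large $n$.*

*(a) If $c_1J\le m\le n/2$, some partial DWT matrix with $m$ rows, including the constant row, satisfies $\tau(A)\le e^{-c_2m}$ for signals and $\tau(A)\le e^{-c_2\sqrt m}$ for images.*

*(b) If the taps are algebraic, every partial DWT matrix satisfies $\sigma(A)\ge e^{-c_3n}$.*

*Consequently, $\max_A\kappa(A)\ge e^{cN}$ for some $c>0$. For signals with algebraic taps, and a line search that includes (9), $\max_A\kappa(A)=e^{\Theta(n)}$.*

*Proof.* (a) For signals, take $K=\lfloor m/4\rfloor$ and omit $\gamma_0,\dots,\gamma_{K-1}$. Keep every other row that does not vanish on $E$. By (13), this takes at most $|E|+LJ+1\le m$ rows if $c_1$ is large. Add arbitrary rows other than the $\gamma_a$ until there are $m$. Since $(\gamma_a(i_l))$ is nonsingular, $\nu^0$ is a witness. As $\|\nu^0\|\ge1$, (12) gives $\tau(A)\le\epsilon_K$.

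For images, omit the $K^2$ rows $\gamma_a\otimes\gamma_{a'}$ and keep every other row that does not vanish on $E\times E$. By (13) there are $O(K^2+J)$ such rows. So we may take $K=\lfloor c\sqrt m\rfloor$ with $c$ small and add rows as before. Then $\nu^0\otimes\nu^0$ is a witness, and $\tau(A)\le\epsilon_K^2$.

(b) We use Liouville's argument. Let $A_S$ be square and nonsingular. Its singular values are at most $1$, so the least of them is at least $|\det A_S|$.

The entries of a row of level $j$ are homogeneous integer polynomials in the taps. Their degree is $j$ for signals and $2j$ for images. The constant row arises by wrapping $\varphi_J$ and counts as level $J$. Summed over all rows of $W$, these degrees total $2(n-1)$ for signals and $\frac83(n-1)$ for images, which is less than $3n$.

Let the taps generate a number field of degree $\ell$. Choose an integer $t\ge1$ such that every $th_k$ is an algebraic integer. Let $\Lambda\ge1$ bound the $\ell_1$ norms of all conjugates of $h$. Then $t^{3n}\det A_S$ is a nonzero algebraic integer. Its conjugates have modulus at most $(t\Lambda)^{3n}$, because a determinant is bounded by the product of the $\ell_1$ norms of its rows. Its field norm has modulus at least $1$, so $|\det A_S|\ge(t\Lambda)^{-3n\ell}$.

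The last assertions follow from Theorems 3.2 and 3.3, with $m=n/2$ in (a). □

**Example 4.5.** The four-tap Daubechies filter is proportional to $(1+\sqrt3,\,3+\sqrt3,\,3-\sqrt3,\,1-\sqrt3)$, and Lemma 4.3 gives $r=1/(3+2\sqrt3)$. Take $256\times256$ images, the size used in [15], and omit only the rows $\gamma_a\otimes\gamma_{a'}$ with $K=127$. Then $\tau(A)\le r^{254}/(1-r^2)<10^{-205}$. By (11), there are points whose residual is less than $10^{-410}$ times their distance from $X$. For the Haar filter at this size, Lemma 3.1 and Theorem 4.2 keep that ratio above $10^{-11}$ near $X$, for all row sets and data.

## 5. Application to Randomly Selected Rows.

We model the random choice in [15] as follows. The constant row is kept, and each other row is kept independently with probability $p$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

The first lemma shows that the construction of Lemma 4.3 survives any choice of the coarse and distant rows.

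**Lemma 5.1.** *Consider signals, with $h$ not of Haar type and $K\ge2$. There is a level $j=O(\log K)$ with the following property whenever $N\ge2K+L2^j$. Suppose that the constant row is kept, that $\gamma_0,\dots,\gamma_{K-1}$ are omitted, and that every other row of level at most $j$ not vanishing on $E$ is kept. Then $\tau(A)\le\epsilon_K$. The same holds for every even shift of this pattern.*

*Proof.* Define $(Hx)_l=\sum_kh_kx_{2l+k}$ on $\ell^2(\mathbf Z)$. Then $HH^T=I$. If $x$ is supported in $L$ consecutive integers, so is $Hx$.

For such an $x\ne0$, the equality $\|H^2x\|=\|x\|$ is impossible. It would make $x$ a finite combination of translates of $\varphi_2$, and the support of $x$ would then stretch over at least $3L-2>L$ positions. By compactness and invariance under shifts by $4$, there is $\vartheta<1$ with $\|H^2x\|\le\vartheta\|x\|$ for all such $x$. Hence $\|H^j\delta_i\|\le\vartheta^{\lfloor j/2\rfloor}$.

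Let $\Pi$ be the orthogonal projector onto the span of the wrapped translates of $\varphi_j$. As $N\ge L2^j$, its diagonal entries are $\|H^j\delta_i\|^2$. So we can choose $j=O(\log K)$ such that all entries of $\Pi$ have modulus at most $1/(2|E|)$. Then $\|\Pi y\|_\infty\le\frac12\|y\|_\infty$ for every $y$ supported in $E$.

Consequently, some $y$ supported in $E$, with $\|y\|_\infty\le2$, satisfies $y-\Pi y=\nu^0-\mathbf 1$ on $E$. The vector $\mathbf 1+y-\Pi y$ has three properties:

- It is nonnegative.
- It equals $\nu^0$ on $E$.
- It is orthogonal to all omitted rows other than the $\gamma_a$.

The third holds because $y-\Pi y$ is a combination of rows of level at most $j$ that do not vanish on $E$.

Choose a vector $\nu$ with these three properties and with minimal support. Let $x\in\mathcal R$ be supported in $\operatorname{supp}\nu$. Since $(\gamma_a(i_l))$ is nonsingular, $x$ vanishes on $E$. If $x\ne0$, a suitable vector $\nu+tx$ has the three properties and smaller support, which is impossible. So $\nu$ is a witness, and (12) gives the result. □

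The second construction uses one row per level. It exploits the smallness of a wavelet at the end of its support.

**Lemma 5.2.** *Let $h$ not be of Haar type. There is $\lambda>1$ such that the following holds, for signals and images, whenever $j_0$ is large, $K\ge1$ and $N\ge2L2^{j_0+K}$. There are $K+1$ rows, of levels $j_0,\dots,j_0+K$, and $K+1$ pixels, all within an interval or square of side $2L2^{j_0+K}$, with this property: if these rows are omitted and every other row not vanishing on these pixels is kept, then*

$$\tau(A)\le\lambda^{-j_0K/2}.$$

*Proof.* We have $h_0^2+h_{L-1}^2<1$. Reversing $h$ only reflects the pixels and changes the signs and order of rows. So we may assume that $\lambda:=1/(\sqrt2|h_0|)>1$. Below, $c$ and $c'$ are positive constants depending only on $h$.

Let $M_j\le1$ be the norm of the sequence $(\varphi_j(2^jl))_l$. This sequence is supported in $0\le l<L$ and has sum $2^{-j/2}$, so $M_j\ge2^{-j/2}/\sqrt L$. The first entry of $w_j$ is $f_j=g_0h_0^{j-1}$. Hence

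$$M_j/|f_j|\ge c'\lambda^j. \tag{14}$$

We need two facts about values at multiples of $2^j$. First, every translate of $w_{j'}$ with $j'>j$ has modulus at most $M_j$ there. This follows by expanding it in translates of $\varphi_j$ and using the Cauchy-Schwarz inequality.

Second, $w_{j+1}$ takes there both a positive and a negative value of modulus at least $cM_j$. Indeed, $(w_{j+1}(2^jl))_l$ is the convolution of $g$ with $(\varphi_j(2^jl))_l$. It has at most $2L$ nonzero entries and zero sum. Its norm is at least a constant times $M_j$, because convolution with $g$ is injective on $\mathbf R^L$.

Consider signals, and put $j_1=j_0+K$, $v_{j_1}=w_{j_1}$ and $i_{j_1}=0$. For $j=j_1-1,\dots,j_0$, choose $i_j\in2^j\mathbf Z$ such that $v_{j+1}(i_j)$ has modulus at least $cM_j$ and sign opposite to that of $f_{j+1}$. Let $v_j$ be the translate of $w_j$ starting at $i_j$. All these rows lie in an interval of length $2L2^{j_1}$. Since $i_j>i_{j+1}$, we have $v_j(i_l)=0$ for $l>j$. So the matrix $(v_j(i_l))$ is triangular with diagonal entries $f_j\ne0$.

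Define $\nu=\sum_j(a_j/M_j)\delta_{i_j}$ by $a_{j_0}=1$ and $v_j^T\nu=0$ for $j>j_0$. As long as $a_{j_0},\dots,a_j$ are positive, the two facts give

$$a_{j+1}\ge\frac{M_{j+1}}{|f_{j+1}|}\Big(c\,a_j-\sum_{l<j}a_l\Big).$$

We claim that $a_{j+1}\ge\lambda^{j_0/2}a_j$ when $j_0$ is large. If this holds at all earlier indices, then $\sum_{l<j}a_l\le a_j/(\lambda^{j_0/2}-1)\le ca_j/2$, and (14) gives the next case.

Thus $\nu$ is a witness, with $\|\nu\|\ge\lambda^{j_0K/2}$ and $\|Q\nu\|=|f_{j_0}|/M_{j_0}\le1$.

For images, construct a second family $(v_j',i_j')$ in the same way, choosing equal signs instead of opposite signs. Use the rows $v_j\otimes v_j'$ and the pixels $(i_j,i_j')$. The sign relations and the triangular form are as before. The argument applies with $M_j$, $f_j$ and $c$ replaced by their squares. □

**Theorem 5.3.** *In the random model, each of the following holds with high probability.*

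*(a) For signals, a filter of Haar type and $p=\frac12$, we have $\tau(A)\le8J^4/n$. Hence $\kappa(A)\ge n^2/(128\,\Gamma J^8)$.*

*(b) For signals, a filter not of Haar type and fixed $p\in(0,1)$, we have $\kappa(A)\ge n^\omega$ for any fixed*

$$\omega<\frac{2\ln r}{\ln(p(1-p))}.$$

*(c) For signals or images, a filter not of Haar type and $p=1-J^{-2}$, we have $\kappa(A)\ge n^{c\ln n/\ln\ln n}$, where $c>0$ depends only on the filter.*

*Proof.* In each case it suffices to bound $\tau(A)$ and apply Theorem 3.3.

(a) Call a block kept or omitted according to its row. Let $u_k$ be the probability that a block of $2^k$ pixels has a path down to a pixel along which all $k$ blocks are kept. Then $u_0=1$ and $u_{k+1}=u_k-u_k^2/2$, so $u_k\ge1/(k+1)$ by induction. The same bound holds for paths of omitted blocks.

Put $\ell=\lceil\frac43\log_2J\rceil$. With probability $1-2^{-\ell}$, one of the first $\ell$ blocks on the leftmost branch is omitted. Let $\Delta$ be the first such block. In each child of $\Delta$, consider the $2^\ell$ blocks that lie $\ell$ generations lower. Their subtrees are independent. With probability at least $1-2\exp(-2^\ell/(J+1))$, one of those in the first child has a kept path to a pixel $i$, and one of those in the second child has an omitted path to a pixel $i'$.

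Send a unit mass down from the root. Split it equally at each omitted block. At each kept block, pass all of it to one child, heading towards $i$ or $i'$ whenever possible. The resulting vector $\nu^1\ge0$ lies in $\mathcal R$, and

$$\nu^1_i\ge2^{-1-\ell},\qquad0<\nu^1_{i'}\le2^{-1-J+2\ell}.$$

Any vector of $\mathcal R$ supported in $\operatorname{supp}\nu^1$ obeys the same splitting rules, so it is a multiple of $\nu^1$. Setting the entry $i'$ to zero therefore produces a witness. This gives $\tau(A)\le2^{3\ell-J}\le8J^4/n$.

(b) By (13), the pattern of Lemma 5.1 prescribes $K$ omitted rows and at most $K+O(\log K)$ kept rows. Its probability is at least $(p(1-p))^KK^{-O(1)}$. Since $2^j=K^{O(1)}$, there are $nK^{-O(1)}$ even shifts of the pattern that involve disjoint sets of nonconstant rows.

Fix a small $\zeta>0$ and take

$$K=\Big\lfloor\frac{(1-\zeta)\ln n}{-\ln(p(1-p))}\Big\rfloor.$$

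The probability that no shift occurs is at most $\exp(-n^\zeta K^{-O(1)})$, which tends to zero. So $\tau(A)\le\epsilon_K$ with high probability. The claim follows when $\zeta$ is small enough.

(c) In Lemma 5.2, take $j_0=\lfloor J/4\rfloor$ and $K+1=\lfloor J/(8\log_2J)\rfloor$. Its $K+1$ rows are all omitted with probability at least $2^{-J/4}$. For large $J$, shifts by multiples of $2L2^{j_0+K}$ give at least $2^{J/2}$ copies with disjoint supports. So with high probability some copy has all its rows omitted.

Select the first such copy. This selection depends only on the rows belonging to the copies, and the rows of the other copies vanish at its pixels. There are $O(JK)$ further rows that do not vanish on its pixels. They are all kept with conditional probability $1-O(K/J)$, which tends to $1$. Lemma 5.2 now gives $\tau(A)\le\exp(-c'J^2/\ln J)$ for some $c'>0$. □

For the four-tap Daubechies filter and $p=\frac12$, the bound on $\omega$ in (b) is $\log_2(3+2\sqrt3)=2.692\ldots$. For signals, and with the test (9), a random half of its rows is thus asymptotically worse than the worst set of Haar rows.

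## 6. Conclusion.

On the partial wavelet model, the convergence theorem of [15] can be strengthened to a local linear rate once the line search includes (9). The worst-case number of iterations per digit is then polynomial in $n$ precisely for filters of Haar type, and for those it has order $n^2$. For every other finite orthogonal filter it is at least exponential in the side length, and no choice of the scheme's fixed parameters avoids this.

The lower bounds use constructed starting points and instances whose solutions are not unique, so they do not predict the behavior of a particular experiment. We have not decided whether they hold from the starting point $A^Tq$, or whether the upper bounds hold without (9). It also remains open whether the exponent $\sqrt n$ for images can be raised to $n$, and whether $\kappa(A)$ is superpolynomial at a fixed sampling rate.
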